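\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Supervisor Existence Theorem for Fuzzy Simulation Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng and Qiu determined when a fuzzy discrete event system (FDES) can be supervised so that it becomes fuzzy simulation equivalent to a specification. In their setting, plant, specification and supervisor are finite-state max-min automata over one event set, and all events are observable. Their proof rests on nine auxiliary results about fuzzy matrices and relations. In this paper we give a self-contained proof of the same theorem from two short lemmas. First, we show that a fuzzy simulation exists exactly when runs can be mapped to runs, one step at a time, without lowering their degrees. Then we show that such a map into a supervisor extends over the sink state that is added to the specification. The theorem and its ``range'' version follow by pairing and composing ordinary functions.
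\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{upervisory} control of discrete event systems (DESs) asks whether a plant can be restricted to a prescribed behavior when some of its events cannot be disabled. Ramadge and Wonham \cite{RW} compared behaviors by their languages. A language does not record how a nondeterministic system branches, and Zhou and Kumar \cite{ZK} solved the control problem for the finer notion of simulation equivalence. Recent work on crisp problems of this kind is discussed by Wang et al.\ \cite{Wang}.

Fuzzy discrete event systems (FDESs), due to Lin and Ying \cite{LY}, attach degrees to states and transitions. Their control for language specifications was worked out by Qiu \cite{Qiu} and by Cao and Ying \cite{CY}. Simulations between fuzzy automata were studied by \'{C}iri\'{c} et al.\ \cite{C1}, \cite{C2} and later by Nguyen \cite{Ng}. Deng and Qiu \cite{DQ} carried the theory of \cite{ZK} over to finite-state max-min automata with a common, fully observed event set. Their main theorem says that a plant $G$ can be made fuzzy simulation equivalent to a specification $R$ if and only if
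\[
R\subseteq G \quad\text{and}\quad G\|R^{+}\subseteq R .
\]
Here $\subseteq$ is fuzzy simulation, $\|$ is parallel composition, and $R^{+}$ is $R$ with a sink state added for the uncontrollable events.

The only earlier proof of this theorem known to us is the one in \cite{DQ}. It depends on Propositions 1, 2, 4 and 5, Corollaries 1 and 2, and Lemmas 2--4 of that paper. Six of these nine results construct a fuzzy relation, which must then be checked against three matrix inequalities. Two of the checks make up the appendices of \cite{DQ}.

We work instead with functions on runs. This paper contributes the following.
\begin{enumerate}
\item In Section III we show that a fuzzy simulation exists if and only if a \emph{run map} does. This is the only place where we construct and check a fuzzy relation.
\item In Subsection A of Section IV we prove the existence theorem and its range version \cite[Theorems 1 and 2]{DQ} at full strength. A run of a parallel composition is just a pair of runs. Hence no tensor identity is needed, and neither are separate results on transitivity, projection, pairing or monotonicity.
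\item In Subsection B of Section IV we deduce in a few lines that simulation-based controllability implies language-based controllability \cite[Theorem 3]{DQ}. For this the empty string must be given the largest initial degree; Remark 2 explains why.
\end{enumerate}

The theorems, the automaton $R^{+}$, and the plan of comparing $R^{+}$ with an arbitrary supervisor come from \cite{DQ}, which builds on \cite{ZK}. For crisp automata, it is classical that a simulation becomes a function once the simulated automaton is unfolded into its runs; see Lynch and Vaandrager \cite{LV}. Such a function is also familiar as a strategy in the simulation game. Lattice-valued simulations and games are treated by Kupferman and Lustig \cite{KL}. \'{C}iri\'{c} et al.\ \cite[Section 4]{C2} build a simulating run step by step in the Boolean case, and remark that the fuzzy case can be understood similarly. What we add is a two-way max-min form of this idea and its use in the control problem. No result of these papers is assumed in our proofs.

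Section II fixes the model, and Section V concludes.

\section{Fuzzy Discrete Event Systems}

In this section we recall the model of \cite{DQ} in lighter notation and define runs. We write $\wedge$ for minimum and $\odot$ for the max-min matrix product. As in the control problem of \cite{DQ}, all automata have the same event set $\Sigma$.

\begin{definition}
A \emph{fuzzy automaton} $A$ consists of a finite nonempty set $X_A$ of crisp states, initial and marking degrees $\iota_A,\mu_A:X_A\to[0,1]$, and a matrix $\sigma_A:X_A\times X_A\to[0,1]$ for each $\sigma\in\Sigma$. The \emph{parallel composition} $A\|B$ has state set $X_A\times X_B$ and
\begin{align*}
\iota_{A\|B}(a,b)&=\iota_A(a)\wedge\iota_B(b),\\
\mu_{A\|B}(a,b)&=\mu_A(a)\wedge\mu_B(b),\\
\sigma_{A\|B}((a,b),(a',b'))&=\sigma_A(a,a')\wedge\sigma_B(b,b').
\end{align*}
\end{definition}

\begin{definition}
A \emph{run} of $A$ on the string $\sigma^1\cdots\sigma^k$, $k\ge0$, is any sequence $r=a_0\sigma^1a_1\cdots\sigma^ka_k$ with $a_i\in X_A$. Its length is $k$. Its \emph{weight} and its \emph{value} are
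\begin{align*}
w(r)&=\iota_A(a_0)\wedge\sigma^1_A(a_0,a_1)\wedge\cdots\wedge\sigma^k_A(a_{k-1},a_k),\\
v(r)&=\bigl(w(r),\;w(r)\wedge\mu_A(a_k)\bigr).
\end{align*}
Runs of weight $0$ are allowed. On values, $\le$ and $\wedge$ act coordinatewise.
\end{definition}

A run of $A\|B$ is the same thing as a pair $(p,r)$ of runs of $A$ and $B$ on one string. Regrouping the minima gives
\begin{equation}\label{pair}
v(p,r)=v(p)\wedge v(r).
\end{equation}

\section{Fuzzy Simulation and Run Maps of FDESs}

We first recall fuzzy simulation and then restate it in terms of runs.

\subsection{Fuzzy Simulation}

\begin{definition}[\cite{C1}, \cite{DQ}]
We write $A\subseteq B$ if there is a matrix $\phi:X_A\times X_B\to[0,1]$ with $\iota_A\le\iota_B\odot\phi^T$, $\mu_A\odot\phi\le\mu_B$, and $\phi^T\odot\sigma_A\le\sigma_B\odot\phi^T$ for all $\sigma\in\Sigma$. We write $A\sim B$, and call $A$ and $B$ \emph{fuzzy simulation equivalent}, if $A\subseteq B$ and $B\subseteq A$.
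\end{definition}

Entry by entry, the three inequalities say that for all $a,a'\in X_A$, $b\in X_B$ and $\sigma\in\Sigma$,
\begin{subequations}
\begin{align}
\iota_A(a)&\le\max_{b'}\bigl(\iota_B(b')\wedge\phi(a,b')\bigr),\label{s1}\\
\phi(a,b)\wedge\mu_A(a)&\le\mu_B(b),\label{s2}\\
\phi(a,b)\wedge\sigma_A(a,a')&\le\max_{b'}\bigl(\sigma_B(b,b')\wedge\phi(a',b')\bigr).\label{s3}
\end{align}
\end{subequations}

\subsection{Characterization by Run Maps}

\begin{definition}
A function $f$ from the runs of $A$ to the runs of $B$ is \emph{stepwise} if it sends runs of length $0$ to runs of length $0$, and each $f(r\sigma a')$ has the form $f(r)\sigma b'$. It is a \emph{run map}, written $f:A\to B$, if in addition $v(r)\le v(f(r))$ for every run $r$.
\end{definition}

Note that a stepwise function preserves the string of a run.

\begin{lemma}\label{maps}
$A\subseteq B$ if and only if there is a run map $A\to B$.
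\end{lemma}

\begin{IEEEproof}
For sufficiency, let $f$ be a run map. With $\sup\emptyset=0$, put
\[
\phi(a,b)=\sup\{w(r): r\text{ ends in }a,\ f(r)\text{ ends in }b\}.
\]
The run $a$ of length $0$ gives \eqref{s1}, with $b'=f(a)$. Now let $r$ end in $a$ and $f(r)$ end in $b$, and write $f(r\sigma a')=f(r)\sigma b'$. Since $f$ does not lower values, and by the definition of $\phi(a',b')$,
\begin{align*}
w(r)\wedge\mu_A(a)&\le\mu_B(b),\\
w(r)\wedge\sigma_A(a,a')=w(r\sigma a')&\le\sigma_B(b,b')\wedge\phi(a',b').
\end{align*}
Taking the supremum over all such $r$ gives \eqref{s2} and \eqref{s3}.

For necessity, let $\phi$ satisfy \eqref{s1}--\eqref{s3}. We define a stepwise $f$ by induction on length so that
\begin{equation}\label{inv}
w(r)\le w(f(r))\wedge\phi(a,b),
\end{equation}
where $a$ and $b$ are the last states of $r$ and $f(r)$. For length $0$, let $f(a)$ be a state attaining the maximum in \eqref{s1}. Given $f(r)$, put $f(r\sigma a')=f(r)\sigma b'$, where $b'$ attains the maximum in \eqref{s3}. Then
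\begin{align*}
w(r\sigma a')&\le w(f(r))\wedge\phi(a,b)\wedge\sigma_A(a,a')\\
&\le w(f(r))\wedge\sigma_B(b,b')\wedge\phi(a',b'),
\end{align*}
which is \eqref{inv} for $r\sigma a'$. Finally, \eqref{inv} and \eqref{s2} give both $w(r)\le w(f(r))$ and $w(r)\wedge\mu_A(a)\le w(f(r))\wedge\mu_B(b)$. Thus $f$ is a run map.
\end{IEEEproof}

\section{Fuzzy Simulation-Equivalence Control of FDESs}

In this section we prove the existence theorems and then turn to languages. Fix a function $u:\Sigma\to[0,1]$ giving the degree of uncontrollability of each event. It is denoted by $\tilde{\Sigma}_{uc}$ in \cite{DQ}.

\subsection{Existence of Supervisors}

The next two definitions restate Definition 7 and Algorithm 1 of \cite{DQ}.

\begin{definition}
A fuzzy automaton $S$ is a \emph{compatible supervisor} if $\max_{y'}\sigma_S(y,y')\ge u(\sigma)$ for all $y\in X_S$ and $\sigma\in\Sigma$.
\end{definition}

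\begin{definition}
The automaton $R^{+}$ is obtained from $R$ by adding a state $\bot$ and keeping all existing degrees. For $q\in X_R$ and $\sigma\in\Sigma$, the new degrees are
\begin{gather*}
\iota_{R^+}(\bot)=\mu_{R^+}(\bot)=\sigma_{R^+}(\bot,q)=0,\\
\sigma_{R^+}(\bot,\bot)=u(\sigma),\\
\sigma_{R^+}(q,\bot)=
\begin{cases}
u(\sigma),&\text{if }\max_{q'}\sigma_R(q,q')<u(\sigma),\\
0,&\text{otherwise.}
\end{cases}
\end{gather*}
\end{definition}

By construction, $R^{+}$ is a compatible supervisor. The runs of $R^{+}$ that avoid $\bot$ are exactly the runs of $R$, with the same values.

\begin{lemma}\label{ext}
If $S$ is a compatible supervisor, then every run map $g:R\to S$ extends to a run map $g^{+}:R^{+}\to S$.
\end{lemma}

\begin{IEEEproof}
Keep $g$ on the runs that avoid $\bot$, and send the run $\bot$ of length $0$ to any state of $S$. If $r\sigma q$ visits $\bot$, obtain $g^{+}(r\sigma q)$ from $g^{+}(r)$ by appending a $\sigma$-step of degree at least $u(\sigma)$. Such a step exists by compatibility, and $g^{+}$ is stepwise.

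We check values by induction on length. A run that starts in $\bot$ or leaves $\bot$ has value $(0,0)$. Any other run that visits $\bot$ has the form $r\sigma\bot$. Its value has second coordinate $0$, and
\begin{align*}
w(r\sigma\bot)&\le w(r)\wedge u(\sigma)\\
&\le w(g^{+}(r))\wedge u(\sigma)\le w(g^{+}(r\sigma\bot)).
\end{align*}
Hence $g^{+}$ is a run map.
\end{IEEEproof}

We can now prove the main theorem, together with its range version.

\begin{theorem}[Deng and Qiu]\label{target}
Let $G$ and $R$ be fuzzy automata. Some compatible supervisor $S$ satisfies $G\|S\sim R$ if and only if $R\subseteq G$ and $G\|R^{+}\subseteq R$. In that case one may take $S=R^{+}$.
\end{theorem}

\begin{theorem}[Deng and Qiu]\label{range}
Let $G$, $R_1$ and $R_2$ be fuzzy automata. Some compatible supervisor $S$ satisfies $R_1\subseteq G\|S\subseteq R_2$ if and only if $R_1\subseteq G$ and $G\|R_1^{+}\subseteq R_2$. In that case one may take $S=R_1^{+}$.
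\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{target} and \ref{range}]
Theorem \ref{target} is the case $R_1=R_2=R$ of Theorem \ref{range}, which we prove. By Lemma \ref{maps}, each $\subseteq$ may be read as the existence of a run map.

For sufficiency, take a run map $f:R_1\to G$. By \eqref{pair},
\[
r\longmapsto(f(r),r)
\]
is a run map $R_1\to G\|R_1^{+}$. So $S=R_1^{+}$ meets both bounds.

For necessity, take run maps $r\mapsto(f(r),g(r))$ from $R_1$ to $G\|S$, and $h:G\|S\to R_2$. By \eqref{pair}, the components $f:R_1\to G$ and $g:R_1\to S$ are run maps. In particular, $R_1\subseteq G$. Extend $g$ by Lemma \ref{ext}, and consider the function
\[
(p,r)\longmapsto h(p,g^{+}(r))
\]
on the runs of $G\|R_1^{+}$. It is well defined and stepwise because $g^{+}$ and $h$ are stepwise. By \eqref{pair},
\[
v(p,r)\le v(p,g^{+}(r))\le v\bigl(h(p,g^{+}(r))\bigr).
\]
Hence $G\|R_1^{+}\subseteq R_2$.
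\end{IEEEproof}

\begin{remark}
Lemma \ref{ext} is the counterpart of \cite[Lemma 4]{DQ}. The work of the other eight auxiliary results is done here by Lemma \ref{maps} and Equation \eqref{pair}. The hypothesis $R_1\subseteq R_2$ in \cite[Theorem 2]{DQ} is not needed.
\end{remark}

Following \cite{DQ}, we call $R$ \emph{fuzzy simulation-based controllable} with respect to $G$ and $u$ if $R\subseteq G$ and $G\|R^{+}\subseteq R$. Run maps can also make this easy to check by hand.

\begin{example}
In \cite[Example 5]{DQ}, $G$ and $R$ have states $1,2$ and two events, which we call $\sigma$ and $\tau$. Both have $\iota=[1~0]$ and $\mu=[1~1]$, and
\begin{gather*}
\sigma_G=\sigma_R=\begin{bmatrix}0.4&0.8\\0&0.4\end{bmatrix},\\
\tau_G=\begin{bmatrix}0.4&0.9\\0.4&0.4\end{bmatrix},\qquad
\tau_R=\begin{bmatrix}0.4&0.9\\0.2&0.4\end{bmatrix}.
\end{gather*}
The identity is a run map $R\to G$. In the other direction, let $f$ copy a run through its first step and answer each later event with a loop. Runs of length at most $1$ have the same weight in $G$ and $R$, longer runs have weight at most $0.4$, and all loops have degree $0.4$. So $f:G\to R$ is a run map, and $(p,r)\mapsto f(p)$ is a run map $G\|R^{+}\to R$. Thus $R$ is fuzzy simulation-based controllable for every $u$. In fact, $G\sim R$ holds here even without control.
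\end{example}

\subsection{Relation to Fuzzy Language-Equivalence Control}

For $s\in\Sigma^{*}$, let $L_A(s)$ be the largest weight of a run of $A$ on $s$. For $s=\sigma^1\cdots\sigma^k$, this is the largest entry of $\iota_A\odot\sigma_A^1\odot\cdots\odot\sigma_A^k$, so $L_A$ is the fuzzy language generated by $A$. In particular, $L_A(\epsilon)=\max_a\iota_A(a)$. Since $L_A(s\sigma)\le L_A(s)$, this language is prefix closed. The inequality below is therefore the fuzzy controllability condition of \cite{Qiu} for $L_R$.

\begin{theorem}[Deng and Qiu]\label{lang}
If $R$ is fuzzy simulation-based controllable with respect to $G$ and $u$, then, with $L$ as just defined, for all $s\in\Sigma^{*}$ and $\sigma\in\Sigma$,
\begin{equation}\label{ctrl}
L_R(s)\wedge u(\sigma)\wedge L_G(s\sigma)\le L_R(s\sigma).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Choose runs $p$ of $G$ on $s\sigma$ and $r$ of $R$ on $s$, each of largest weight. Since $R^{+}$ is compatible, $r$ extends to a run $r\sigma q$ of $R^{+}$ of weight at least $L_R(s)\wedge u(\sigma)$. A run map $G\|R^{+}\to R$ sends $(p,r\sigma q)$ to a run of $R$ on $s\sigma$. By \eqref{pair}, the weight of that run is at least the left-hand side of \eqref{ctrl}.
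\end{IEEEproof}

\begin{remark}
Our value of $L_A(\epsilon)$ is the one used in Example 7 of \cite{DQ} and in the proof of Lemma 5 there. Section II of that paper sets $L_A(\epsilon)=1$ instead. The choice affects \eqref{ctrl} only at $s=\epsilon$, and with the second choice that instance can fail. Take one event $\sigma$ with $u(\sigma)=1$. Let $G$ and $R$ each have one state, with loop and marking degrees $1$, and with initial degrees $1$ and $1/2$, respectively. Then $R$ is compatible and $G\|R$ is a copy of $R$, so $R$ is fuzzy simulation-based controllable by Theorem \ref{target}. But \eqref{ctrl} would read $1\le1/2$. Theorems \ref{target} and \ref{range} do not involve this convention.
\end{remark}

\section{Conclusion}

For finite-state max-min automata over a common event set, a fuzzy simulation exists exactly when there is a stepwise map on runs that does not lower values. In these terms the existence theorems of \cite{DQ} come down to two formulas: $r\mapsto(f(r),r)$ for sufficiency and $(p,r)\mapsto h(p,g^{+}(r))$ for necessity. We have treated full observation only. It would be interesting to know whether run maps also help with the partially observed and decentralized problems raised in \cite{DQ}.

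\end{document}
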